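# The label complexity of proper agnostic active learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic active learner requests few labels and must compete with the best classifier of a given class. If the class has VC dimension $d$ and best error $\nu$, the optimal number of labels for excess error $\varepsilon$ was recently shown to have leading term $d\nu^2/\varepsilon^2$. The learner that attains it is improper: its output lies outside the class. For proper learners, the known general guarantees are no better in the worst case than those of passive learning. In this paper, we determine the worst-case label complexity of proper learners, up to universal constants. With confidence $1-\delta$, for $d\ge3$ and $\varepsilon\le\nu/256$, it is

$$
\frac{d\,\ln(2/\nu)}{\varepsilon\,\ln(1+\varepsilon/\nu^2)}+\Big(\frac{\nu^2}{\varepsilon^2}+\frac1\varepsilon\Big)\ln\frac1\delta .
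$$

The leading term is thus $d\nu^2\ln(1/\nu)/\varepsilon^2$, which improves the previous worst-case guarantee by a factor of $1/\nu$ and shows that proper learners cannot attain the improper rate. The upper bound learns a sampling design online, by reweighting a dictionary of disagreement sets. The lower bound hides a line in a finite affine plane.

**Index Terms.** Active learning, agnostic learning, proper learning, label complexity, importance sampling, multiplicative weights, minimax lower bounds.

## I. Introduction

Unlabeled data are often abundant, while each label has a cost. Active learning reduces this cost by letting the learner choose which samples to label. In its agnostic form [1], nothing is assumed about the labels. The learner must come within $\varepsilon$ of the best error $\nu$ in a class of VC dimension $d$. It is often also required to be *proper*, that is, to return a member of the class, for instance when the class describes the models that can be deployed.

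The most studied strategy requests labels only where plausible hypotheses disagree [1]–[3]. It is proper and uses about $\theta d\nu^2/\varepsilon^2$ labels, up to logarithms, where $\theta$ is the disagreement coefficient. This coefficient can be of order $1/\nu$, in which case the guarantee is that of passive learning; see [4] for a minimax analysis and [5] for a refinement. The classical lower bound is only $d\nu^2/\varepsilon^2$ [6], [7].

Hanneke [8] recently closed this gap, with a learner that uses

$$
O\Big(\frac{\nu^2}{\varepsilon^2}\Big(d+\ln\frac1\delta\Big)\Big)+\tilde O\Big(\frac d\varepsilon\Big) \tag{1}
$$

labels for every class. This learner combines several hypotheses and is therefore improper. Whether a proper learner can achieve (1) was left open. In passive learning, Hanneke, Larsen and Zhivotovskiy [9] showed that properness costs a factor $\ln(1/\nu)$. Their result does not carry over to an active learner, which observes the marginal distribution for free and chooses its queries adaptively.

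This paper settles the question. On the one hand, we give a proper learner whose label complexity, for every class, is at most a constant times

$$
\Psi(\nu,\varepsilon,\delta)=\frac{d\,\ln(2/\nu)}{\varepsilon\,\ln(1+\varepsilon/\nu^2)}+\Big(\frac{\nu^2}{\varepsilon^2}+\frac1\varepsilon\Big)\ln\frac1\delta . \tag{2}
$$

It does not need to know $\nu$, and it requests its labels in at most four batches. On the other hand, for each $d\ge3$ we construct a single class on which every proper learner, however adaptive, needs a constant fraction of (2). Table I gives an overview.

| Regime | Previous lower bound [4], [7] | Previous proper upper bound (passive) | This paper (tight) | Sections |
|---|---|---|---|---|
| $\varepsilon\le\nu^2$ | $d\nu^2/\varepsilon^2$ | $d\nu\ln(1/\nu)/\varepsilon^2$ | $d\nu^2\ln(1/\nu)/\varepsilon^2$ | IV, V-C |
| $\nu^2<\varepsilon\le\nu^{3/2}$ | $d/\varepsilon$ | $d\nu\ln(1/\nu)/\varepsilon^2$ | $\dfrac{d\ln(1/\nu)}{\varepsilon\ln(1+\varepsilon/\nu^2)}$ | IV, V-C |
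| $\nu^{3/2}<\varepsilon$ | $d/\varepsilon$ | $d\nu\ln(1/\nu)/\varepsilon^2$ | $d/\varepsilon$ | IV, V-D |

*Table I. Label complexity of proper learners, in the worst case over classes of VC dimension $d$, for constant $\delta$ and $\varepsilon\le\nu/256$.*

Section II describes the setting and the two difficulties raised by properness. Section III constructs the sampling design, and Section IV derives the upper bound from it. Section V proves the lower bounds, and Section VI closes with some remarks. The classical results that we use are stated in the Appendix.

## II. Proper learners for agnostic active learning

In this section, we fix the model and outline the questions that structure the paper.

### A. Active learning and label complexity

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{0,1\}$, with VC dimension at most $d$, where $d\ge1$, and satisfying the usual measurability conditions. For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $\operatorname{er}(h)=P(h(X)\ne Y)$. We also write $P$ for the marginal on $\mathcal X$.

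We follow the model of [4]. The pairs $(X_i,Y_i)$ are drawn independently from $P$. The learner sees $X_1,X_2,\dots$, requests labels $Y_i$ sequentially, and returns a classifier $\hat h$. It may be randomized. It is proper if $\hat h\in\mathcal H$.

The *proper label complexity* $\Lambda_{\mathcal H}(\nu,\varepsilon,\delta)$ is the least $n$ for which some proper learner, with at most $n$ requests, achieves

$$
\operatorname{er}(\hat h)\le\inf_{h\in\mathcal H}\operatorname{er}(h)+\varepsilon
$$

with probability at least $1-\delta$, under every $P$ such that $\inf_{h\in\mathcal H}\operatorname{er}(h)\le\nu$.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The first term of (2) is $d\,\Phi(\nu,\varepsilon)$, where

$$
\Phi(\nu,\varepsilon)=\frac{\ln(2/\nu)}{\varepsilon\ln(1+\varepsilon/\nu^2)},\qquad \Phi(0,\varepsilon)=\frac1{2\varepsilon}.
$$

Its elementary properties are collected in Lemma A.1.

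### B. Questions addressed in this paper

*Locating the noise.* An improper learner can keep a good reference classifier wherever that classifier is mostly right, and repair it elsewhere. A proper learner may have to choose among hypotheses that each depart from the reference on a different set of mass about $\nu$. It must then compare, to accuracy $\varepsilon$, the masses of the reference's errors in these sets. Uniform sampling costs about $d\nu/\varepsilon^2$ labels. We show that a small pilot sample locates the errors well enough to save a factor of $1/\nu$.

*The limits of adaptivity.* Comparing many candidate sets costs a logarithm, through a union bound. When the sets are disjoint, adaptive elimination removes this logarithm [10]. We show that this is impossible when the sets overlap like the lines of a plane.

## III. Online construction of a sampling design

Throughout this section, $\mathcal X$ is finite and the marginal of $P$ is known. Section IV reduces the general case to this one. We are given a reference classifier $g\in\mathcal H$ and a number $\rho$ such that

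$$
\operatorname{er}(g)\le\rho,\qquad \varepsilon\le\rho\le1 .
$$

Define the *noise measure* $\mu(S)=P(X\in S,\ g(X)\ne Y)$. It satisfies $\mu(S)\le P(S)$ and $\mu(\mathcal X)\le\rho$. With $D_h=\{x:h(x)\ne g(x)\}$, we have

$$
\operatorname{er}(h)-\operatorname{er}(g)=P(D_h)-2\mu(D_h). \tag{3}
$$

Only the last term requires labels. Estimating errors relative to a reference classifier is also the approach of [11].

Let $\mathcal D=\{D_h:h\in\mathcal H,\ P(D_h)\le2\rho\}$. This family has VC dimension at most $d$. It contains $D^*=D_{h^*}$, where $h^*$ minimizes the error. By Fact 3, there is a subfamily $\mathcal A\subseteq\mathcal D$ with

$$
\ln|\mathcal A|\lesssim d\ln(2/\rho),
$$

such that every $D\in\mathcal D$ satisfies $P(D\,\triangle\,A)\le\rho^2$ for some $A\in\mathcal A$. We call $\mathcal A$ the dictionary, and its members the atoms.

### A. Reweighting rule

The rule takes a region $R\subseteq\mathcal X$, a number $K\ge1$, and a function $\varphi:[0,1]\to[0,\infty)$ such that $u\varphi(u)\le1/K$ for all $u$. Every atom starts with weight $W_1(A)=1$. At time $t=1,\dots,n$, the *coverage* of a point $x$ is

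$$
\pi_t(x)=\frac{\sum_{A\ni x}W_t(A)}{\sum_{A}W_t(A)} .
$$

Since every atom has mass at most $2\rho$,

$$
\int\pi_t\,dP\le2\rho. \tag{4}
$$

We draw a fresh sample $X_t$ and request its label if and only if $X_t\in R$. With $Z_t=\mathbf 1\{X_t\in R,\ g(X_t)\ne Y_t\}$, the weights become

$$
W_{t+1}(A)=W_t(A)\big(1+Z_t\,\mathbf 1_A(X_t)\,\varphi(\pi_t(X_t))\big).
$$

This is a multiplicative-weights rule [12], and its analysis is an online-to-batch argument [13].

**Lemma 1.** *Fix $A\in\mathcal A$, $s\in(0,1]$ and $\delta'\in(0,1)$. With probability at least $1-2\delta'$,*

$$
\sum_{t=1}^n\int_{A\cap R}\Big(1-\big(1+\varphi(\pi_t)\big)^{-s}\Big)d\mu\ \le\ s\ln|\mathcal A|+\frac{2n\rho}{K}+2\ln\frac1{\delta'} . \tag{5}
$$

*Proof.* At time $t$, the total weight is multiplied by $1+Z_t\pi_t(X_t)\varphi(\pi_t(X_t))\le e^{Z_t/K}$. Hence

$$
\ln W_{n+1}(A)\le\ln|\mathcal A|+\frac1K\sum_tZ_t .
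$$

Moreover, $\mathbb E\exp(\sum_tZ_t)\le e^{(e-1)n\rho}$. By Markov's inequality, $\sum_tZ_t\le2n\rho+\ln(1/\delta')$ with probability at least $1-\delta'$.

Let $a_t$ be the $t$-th integral in (5). It is determined by the past, and

$$
\mathbb E\big[(W_{t+1}(A)/W_t(A))^{-s}\mid\text{past}\big]=1-a_t\le e^{-a_t}.
$$

Therefore $W_{n+1}(A)^{-s}\exp(\sum_ta_t)$ has expectation at most one. With probability at least $1-\delta'$, we get $\sum_ta_t\le s\ln W_{n+1}(A)+\ln(1/\delta')$. Combining these bounds, with $s\le1\le K$, gives (5). ∎

We use two choices of $\varphi$. The first discards a part of the input space, and the second distributes the queries over what remains.

### B. Threshold criterion

Let $\lambda=\varepsilon/\rho^2$, and suppose that $\lambda\ge16$. Run the rule on the whole space, with

$$
K=\frac\rho\varepsilon,\qquad\beta=\sqrt\lambda,\qquad\varphi(u)=(\beta-1)\,\mathbf 1\Big\{u<\frac1{K\beta}\Big\},\qquad n=\Big\lceil\frac1\varepsilon\Big(\frac{\ln|\mathcal A|}{\ln\beta}+\ln\frac1\delta\Big)\Big\rceil .
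$$

An error of $g$ thus triggers an update only if it is poorly covered, as in iterative reweighting for set cover [14]. Let $R_t=\{x:\pi_t(x)\ge1/(K\beta)\}$. Let $R$ be the set of points that belong to $R_t$ for at least $n/2$ values of $t$.

**Theorem 1 (Discarded noise).** *We have $P(R)\le4/\sqrt\lambda$. With probability at least $1-2\delta$, we also have $\mu(D^*\setminus R)\le17\varepsilon$.*

*Proof.* By (4) and Markov's inequality, $P(R_t)\le2\rho K\beta=2/\sqrt\lambda$. Hence $P(R)\le\frac2n\sum_tP(R_t)\le4/\sqrt\lambda$.

Let $A$ be an atom with $P(D^*\triangle A)\le\rho^2\le\varepsilon$. Apply Lemma 1 to this atom, with $s=1/\ln\beta\le1$ and $\delta'=\delta$. Outside $R_t$, the integrand equals $1-1/e\ge1/2$. Therefore

$$
\frac12\sum_t\mu(A\setminus R_t)\le\frac{\ln|\mathcal A|}{\ln\beta}+2n\varepsilon+2\ln\frac1\delta\le4n\varepsilon .
$$

A point outside $R$ lies outside more than half of the sets $R_t$. Thus $\mu(A\setminus R)\le\frac2n\sum_t\mu(A\setminus R_t)\le16\varepsilon$. Passing from $A$ to $D^*$ adds at most $\varepsilon$. ∎

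When $\lambda<16$, we take $R=\mathcal X$ without requesting any label. Both conclusions of Theorem 1 then hold trivially.

### C. Inverse-coverage criterion

Given a region $R$, run the rule afresh on $R$, with

$$
K=\min\Big\{\frac\rho\varepsilon,\frac1\rho\Big\},\qquad\varphi(u)=\frac1{1+Ku},\qquad n=\Big\lceil\frac K\rho\ln\frac{|\mathcal A|}{\delta}\Big\rceil .
$$

This update resembles those of online portfolio selection [15]. With $\bar\pi=\frac1n\sum_t\pi_t$, define the query probability

$$
w(x)=\frac{2+K\bar\pi(x)}{3K}\,\mathbf 1_R(x).
$$

**Theorem 2 (Cost and variance of the design).** *On $R$, we have $2/(3K)\le w\le1$. Moreover, $\int w\,dP\le\rho+P(R)/K$. With probability at least $1-2\delta$,*

$$
\int_{D\cap R}\frac{d\mu}{w}\le17\rho\qquad\text{for all }D\in\mathcal D. \tag{6}
$$

*Proof.* The first two claims follow from $0\le\bar\pi\le1\le K$ and from (4).

Apply Lemma 1 to every atom, with $s=1$ and $\delta'=\delta/|\mathcal A|$. The integrand equals $1/(2+K\pi_t)$. With probability at least $1-2\delta$, all atoms satisfy

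$$
\sum_t\int_{A\cap R}\frac{d\mu}{2+K\pi_t}\le3\ln\frac{|\mathcal A|}\delta+\frac{2n\rho}K\le\frac{5n\rho}K .
$$

The function $u\mapsto1/(2+Ku)$ is convex, so Jensen's inequality gives $\int_{A\cap R}d\mu/w\le15\rho$. Passing from an atom to a set $D$ within distance $\rho^2$ adds at most $\frac{3K}2\rho^2\le\frac32\rho$. ∎

This design should be compared with importance-weighted active learning [7], and with [16], where query probabilities are also chosen under variance constraints. The constraints in [16] are integrals against the marginal distribution. Those in (6) are integrals against the noise measure, whose total mass is at most $\rho$. This is why they can all be met at a small cost.

## IV. Upper bound on the label complexity

In this section, we combine the two criteria into a proper learner.

**Theorem 3 (Upper bound).** *Let $\mathcal H$ have VC dimension at most $d$, and let $\varepsilon,\delta\in(0,1/3]$. There is a proper learner with the following guarantee. For every $P$, writing $\nu=\inf_{h\in\mathcal H}\operatorname{er}(h)$, with probability at least $1-\delta$ it requests $O(\Psi(\nu,\varepsilon,\delta))$ labels and returns $\hat h$ with $\operatorname{er}(\hat h)\le\nu+\varepsilon$. It uses $O((d+\ln(1/\delta))/\varepsilon^2)$ unlabeled samples and at most four batches of requests. In particular,*

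$$
\Lambda_{\mathcal H}(\nu,\varepsilon,\delta)\lesssim\Psi(\nu,\varepsilon,\delta)\qquad\text{for all }\nu\in[0,1].
$$

*Proof.* We obtain excess error $40\varepsilon$ with failure probability $9\delta$. By Lemma A.1, rescaling $\varepsilon$ and $\delta$ then changes $\Psi$ by a constant factor only.

*Reduction to a finite pool.* Take a pool of $O((d+\ln(1/\delta))/\varepsilon^2)$ samples. By Fact 1, with probability at least $1-\delta$, every hypothesis has pool error within $\varepsilon$ of its true error. From now on, $\mathcal X$ is the set of pool indices and $P$ is the uniform distribution on the labeled pool. Its marginal is known, and the learner can sample from it with replacement. Its best error is at most $\nu+\varepsilon$. It suffices to reach excess error $38\varepsilon$ for this distribution.

*Step 1: reference classifier.* Apply Fact 2 with $\alpha=\varepsilon^{2/3}$. The number of labels is

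$$
O\Big(\frac{d\ln(2/\varepsilon)+\ln(1/\delta)}{\varepsilon^{2/3}}\Big)\lesssim\frac{d+\ln(1/\delta)}{\varepsilon}.
$$

Let $g$ minimize the empirical error $\widehat{\operatorname{er}}$, and set $\rho=\min\{1,\ 2\widehat{\operatorname{er}}(g)+\varepsilon^{2/3}\}$. With probability at least $1-\delta$,

$$
\operatorname{er}(g)\le\rho,\qquad\varepsilon^{2/3}\le\rho\le4(\nu+\varepsilon)+3\varepsilon^{2/3}\le11\max\{\nu,\varepsilon^{2/3}\}. \tag{7}
$$

We are now in the setting of Section III. Let $\lambda=\varepsilon/\rho^2$ and $L=d\ln(2/\rho)+\ln(1/\delta)$.

*Step 2: region.* Construct $R$ as in Section III-B.

*Step 3: design.* Construct $w$ on $R$ as in Section III-C, where $K=\min\{\rho/\varepsilon,1/\rho\}$.

*Step 4: estimation.* Draw $N=\lceil CL\rho/\varepsilon^2\rceil$ fresh samples, where $C$ is a large constant. Request the label of $X_i$ with probability $w(X_i)$, and let $I_i$ indicate this request. For $D\in\mathcal D$, set

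$$
\hat\mu(D)=\frac1N\sum_{i:\,X_i\in D\cap R}\frac{I_i\,\mathbf 1\{g(X_i)\ne Y_i\}}{w(X_i)} .
$$

Return a hypothesis $\hat h$ that minimizes $P(D_h)-2\hat\mu(D_h)$ subject to $D_h\in\mathcal D$.

*Accuracy.* The estimate $\hat\mu(D)$ is an average of $N$ independent terms. Each has mean $\mu(D\cap R)$, is at most $3K/2$, and has second moment at most $17\rho$ by (6). Apply Fact 4 with $G=5K$ and $v=17\rho$. Since $K\le1/\rho$, we have $\ln(eG/\sqrt v)\lesssim\ln(2/\rho)$. With probability at least $1-\delta$,

$$
\max_{D\in\mathcal D}|\hat\mu(D)-\mu(D\cap R)|\lesssim\sqrt{\frac{\rho L}N}+\frac{KL}N .
$$

Since $K\le\rho/\varepsilon$, the left-hand side is at most $\varepsilon$ when $C$ is large enough. Using (3), the definition of $\hat h$ and Theorem 1, we obtain

$$
\begin{aligned}
\operatorname{er}(\hat h)-\operatorname{er}(g)&\le P(D_{\hat h})-2\mu(D_{\hat h}\cap R)\\
&\le P(D^*)-2\mu(D^*\cap R)+4\varepsilon\\
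&\le\operatorname{er}(h^*)-\operatorname{er}(g)+38\varepsilon .
\end{aligned}
$$

*Number of labels.* Step 2 is run only when $\lambda\ge16$, and then $\ln\beta\ge\frac14\ln(1+\lambda)$. It therefore uses $O(d\,\Phi(\rho,\varepsilon)+\ln(1/\delta)/\varepsilon)$ labels.

Given the preceding steps, the numbers of requests in Steps 3 and 4 are binomial. As in the proof of Lemma 1, each exceeds twice its mean plus $\ln(1/\delta)$ with probability at most $\delta$. By Theorem 2, the two means add up to at most a constant times

$$
\frac{KL}\rho P(R)+\frac{L\rho}{\varepsilon^2}\Big(\rho+\frac{P(R)}K\Big)\ \lesssim\ L\Big(\frac{\rho^2}{\varepsilon^2}+\frac{P(R)}\varepsilon\Big),
$$

where we used $K\le\rho/\varepsilon$ and $1/K\le\varepsilon/\rho+\rho$.

For the part $\ln(1/\delta)$ of $L$, we bound $P(R)$ by one. For the part $d\ln(2/\rho)$, we use $P(R)\le4/\sqrt\lambda$ and $\ln(1+\lambda)\le\min\{\lambda,\sqrt\lambda\}$, which give

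$$
\frac{\rho^2}{\varepsilon^2}+\frac{P(R)}\varepsilon\le\frac1\varepsilon\Big(\frac1\lambda+\frac4{\sqrt\lambda}\Big)\le\frac5{\varepsilon\ln(1+\lambda)} .
$$

The four steps thus use $O(\Psi(\rho,\varepsilon,\delta))$ labels. By (7) and Lemma A.1, $\Psi(\rho,\varepsilon,\delta)\lesssim\Psi(\nu,\varepsilon,\delta)$. Within each step, the requests do not depend on the answers received in that step, so each step is one batch.

Finally, $\Psi$ is nondecreasing in $\nu$. Halting the learner when it exceeds the stated number of labels gives the bound on $\Lambda_{\mathcal H}$. ∎

For constant $\delta$, Theorem 3 shows that $O(d/\varepsilon)$ labels suffice as long as $\nu\le\varepsilon^{1/2+\gamma}$, for any fixed $\gamma>0$. Passive learners, proper or not, have this rate only when $\nu\lesssim\varepsilon$.

## V. Lower bounds on the label complexity

In this section, we show that every term of (2) is necessary. We describe the class, bound the cost of finding a hidden line, and then treat each regime in turn.

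### A. The class and the hard distributions

Let $d\ge3$ and $k=\lfloor d/2\rfloor$. For each prime $p$, let $\mathcal X_p$ consist of $k$ disjoint copies of the plane $\mathbb F_p^2$, called *blocks*. The input space is the disjoint union of all the sets $\mathcal X_p$ and of one further point $x_0$. A *line* is one of the $p^2$ graphs of affine maps from $\mathbb F_p$ to $\mathbb F_p$.

A hypothesis of the class $\mathcal H_d$ is specified by a prime $p$, called its index, and by one line in each block of $\mathcal X_p$. It equals $1$ on these lines, $0$ on the rest of $\mathcal X_p$ and at $x_0$, and $1$ on every $\mathcal X_{p'}$ with $p'\ne p$.

**Lemma 2.** *The VC dimension of $\mathcal H_d$ lies between $k$ and $d$.*

*Proof.* A set with one point in each block of $\mathcal X_p$ is shattered. Conversely, a shattered set avoids $x_0$. It lies in a single $\mathcal X_p$, since no hypothesis vanishes at points of two different sets $\mathcal X_p$.

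Suppose that it contains three points of one block and some fourth point. The patterns $(1,1,1,0)$ and $(1,1,0,0)$ both require index $p$. They give two distinct lines through the first two points, which is impossible. The set therefore has at most $\max\{3,2k\}\le d$ points. ∎

Let $m=\nu/64$. The hard distributions depend on a prime $p$, an integer $T$, and nonnegative numbers $\eta_0$, $b$ and $q_0<q_1\le1$, subject to

$$
1\le T\le p\le\frac1m,\qquad\eta_0+b\le\frac12,\qquad p(\eta_0+bq_0)\le2. \tag{8}
$$

In each block of $\mathcal X_p$, the points of the first $T$ columns are called *cells*. Each cell has mass $m/(kT)$. The remaining mass $1-mp$ is placed at $x_0$, with label $0$. We identify a line with its $T$ cells.

The labels are defined at random, independently in each block:

1. A *planted line* $\ell^*$ is drawn uniformly.
2. Each cell $x$ receives an independent hidden bit $\xi_x$, with mean $q_1$ if $x\in\ell^*$ and mean $q_0$ otherwise.
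3. The distribution $P$ is defined by $P(Y=1\mid X=x)=\eta_x=\eta_0+b\xi_x$.

The marginal does not depend on these choices. A learner is therefore a randomized procedure that queries cells adaptively, and each query to $x$ returns a fresh Bernoulli variable of mean $\eta_x$.

Since $\eta_x\le1/2$, a hypothesis of another index is no better than any hypothesis of index $p$. We may thus assume that the learner returns lines $\ell_1,\dots,\ell_k$ of $\mathcal X_p$. With $S(\ell)=\sum_{x\in\ell}\xi_x$, the error of this hypothesis is

$$
\frac m{kT}\sum_x\eta_x+m(1-2\eta_0)-\frac{2mb}{kT}\sum_{j=1}^kS(\ell_j). \tag{9}
$$

**Lemma 3 (From one block to $k$ blocks).** *Assume (8), together with the following conditions on a single block.*

*(i) For some $\Gamma$ with $mb\Gamma/T>\varepsilon$, with probability at least $15/16$, we have $S(\ell^*)\ge S(\ell)+\Gamma$ for all $\ell\ne\ell^*$.*

*(ii) No procedure with at most $n_0$ queries finds $\ell^*$ with probability greater than $1/16$.*

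*Then $\Lambda_{\mathcal H_d}(\nu,\varepsilon,\delta)\ge kn_0/4$ for all $\delta\le1/4$.*

*Proof.* Consider a learner with at most $kn_0/4$ queries. At most $k/4$ blocks receive more than $n_0$ queries.

A given block is both queried at most $n_0$ times and answered correctly with probability at most $1/16$. This follows from (ii), by simulating the other blocks and aborting when the budget $n_0$ would be exceeded. The gap in (i) fails with probability at most $1/16$. By Markov's inequality, with probability at least $1/2$, at most $k/4$ blocks have either property.

In that case, at least $k/2$ blocks have the gap and are answered incorrectly. Compare the output with the hypothesis that maximizes $S$ in every block. By (9), the excess error is at least $mb\Gamma/T>\varepsilon$.

By (8) and (9), the best error has expectation at most

$$
mp(\eta_0+bq_0)+mbq_1+m\le4m=\nu/16 .
$$

It therefore exceeds $\nu$ with probability at most $1/16$. Hence there is a distribution with best error at most $\nu$ on which the learner fails with probability at least $7/16$. ∎

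### B. Cost of finding a planted line

A learner may concentrate its queries on lines that look promising. The next lemma shows that it can favor only a small fraction of the lines, because each cell holds a bounded amount of information. For $0<q_0<q_1<1$, let

$$
\sigma=\ln\frac{q_1(1-q_0)}{q_0(1-q_1)},
$$

and define

$$
(J,\tau)=\begin{cases}\big(\sigma^2/4,\ \lfloor\eta_0/b^2\rfloor\big)&\text{if }\eta_0>0,\\[2pt]\big(q_1\sigma,\ \lfloor1/b\rfloor\big)&\text{if }\eta_0=0.\end{cases}
$$

**Lemma 4.** *Assume (8), $0<q_0<q_1<1$, $T\ge2$ and $\tau\ge1$. Let $B\in(2,p^2]$ satisfy*

$$
6BJ+\ln2\le\tfrac1{16}\ln(B/2). \tag{10}
$$

*Then condition (ii) of Lemma 3 holds with $n_0=B\tau p$.*

*Proof.* It suffices to consider a deterministic procedure. We enlarge its transcript by revealing $\xi_x$ immediately after the $\tau$-th query to $x$. Let $\mathbb P_\ell$ be the law of the transcript when $\ell$ is planted. Let $\mathbb P_0$ be its law when all hidden bits have mean $q_0$.

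*Information in one observation.* Under both laws, the hidden bits remain independent given the transcript. An observation at $x$ has the same conditional law under $\mathbb P_\ell$ and $\mathbb P_0$ if $x\notin\ell$, or if the transcript already determines $\xi_x$.

In the remaining case, let $r_1$ and $r_0$ be the posterior means of $\xi_x$ under the two laws. Their log-odds differ by $\sigma$, since the same likelihood ratio updates both. Writing $\operatorname{kl}$ for the binary relative entropy, we get

$$
\operatorname{kl}(r_1,r_0)\le\operatorname{kl}(r_1,r_0)+\operatorname{kl}(r_0,r_1)=(r_1-r_0)\sigma. \tag{11}
$$

We claim that revealing $\xi_x$ contributes at most $J$ to the relative entropy, and that a query contributes at most $J/\tau$.

Suppose that $\eta_0>0$. The logistic function is $\frac14$-Lipschitz, so $r_1-r_0\le\sigma/4$, and (11) is at most $J$. For a query, the inequality $\operatorname{kl}(y,z)\le(y-z)^2/(z(1-z))$ gives

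$$
\operatorname{kl}(\eta_0+br_1,\eta_0+br_0)\le\frac{b^2\sigma^2}{8\eta_0}\le\frac J\tau .
$$

Suppose that $\eta_0=0$. Since $\xi_x$ is undetermined, only zeros have been seen at $x$. Thus $r_1\le q_1$, and (11) is again at most $J$. By convexity, $\operatorname{kl}(br_1,br_0)\le b\operatorname{kl}(r_1,r_0)\le J/\tau$. This proves the claim.

*Few lines are heavily queried.* If $x$ has been queried $N_x$ times, define its load as $v_x=\min\{N_x,\tau\}/\tau$. Let $V(\ell)=\sum_{x\in\ell}v_x$.

Fix any complete transcript, and draw $\ell$ uniformly. Its positions in distinct columns are uniform and pairwise independent. Thus $V(\ell)$ is a sum of pairwise independent variables in $[0,1]$. Its mean is at most $n_0/(\tau p)=B$, and its variance is at most its mean. By Chebyshev's inequality, at most a fraction $1/B$ of the lines have $V(\ell)\ge2B$.

Let $E_\ell$ be the event that $V(\ell)$ reaches $2B$ or that the procedure outputs $\ell$. We have shown that

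$$
\frac1{p^2}\sum_\ell\mathbb P_0(E_\ell)\le\frac1B+\frac1{p^2}\le\frac2B. \tag{12}
$$

*Change of measure.* For a given $\ell$, stop the transcript when $V(\ell)$ first reaches $2B$, or when the procedure ends. The stopped transcript determines $E_\ell$, and it has $V(\ell)\le2B+1\le3B$. It therefore contains at most $3B\tau$ queries to unrevealed cells of $\ell$, and at most $3B$ revealed bits of $\ell$. By the chain rule, the relative entropy of its law under $\mathbb P_\ell$ with respect to its law under $\mathbb P_0$ is at most $6BJ$.

Let $y$ and $z$ be the averages over $\ell$ of $\mathbb P_\ell(E_\ell)$ and $\mathbb P_0(E_\ell)$. Data processing and joint convexity give $\operatorname{kl}(y,z)\le6BJ$. Since $\operatorname{kl}(y,z)\ge y\ln(1/z)-\ln2$, it follows from (12) and (10) that

$$
y\le\frac{6BJ+\ln2}{\ln(B/2)}\le\frac1{16}.
$$

The probability of finding the planted line is at most $y$. ∎

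### C. The logarithmic factor

Below, $\nu_0>0$ is a sufficiently small universal constant, and the primes exist by Bertrand's postulate.

**Theorem 4 (High accuracy).** *If $\nu\le\nu_0$, $\varepsilon\le\nu^2$ and $\delta\le1/4$, then*

$$
\Lambda_{\mathcal H_d}(\nu,\varepsilon,\delta)\gtrsim\frac{d\,\nu^2\ln(2/\nu)}{\varepsilon^2}.
$$

*Proof.* Choose a prime $p\in[\nu^{-1/2},2\nu^{-1/2}]$, and set

$$
T=p,\qquad\eta_0=\frac1p,\qquad a=8\sqrt{\frac{\ln p}p},\qquad q_0=\frac12,\qquad q_1=\frac12+a,\qquad b=\frac{5\varepsilon}{ma}.
$$

For small $\nu_0$, we have $a\le1/4$ and $b\le40\nu\sqrt p\le1/p$. Hence (8) holds and $\tau\ge1$.

We first check condition (i) of Lemma 3. By Hoeffding's inequality, $S(\ell^*)\ge p/2+3ap/4$ except with probability $e^{-a^2p/8}=p^{-8}$. Any other line shares at most one cell with $\ell^*$, so it has $S(\ell)\le1+p/2+ap/4$ except with probability $p^{-8}$. A union bound gives the gap $\Gamma=ap/4$, and $mb\Gamma/T=5\varepsilon/4$.

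Next, $\sigma=\ln\frac{1+2a}{1-2a}\le5a$, so $J\le400(\ln p)/p$. Take $B=cp$, with a universal constant $c>0$ so small that $6BJ\le\frac1{32}\ln p$. Then (10) holds for small $\nu_0$. Lemmas 3 and 4 yield

$$
\Lambda_{\mathcal H_d}\ge\frac{kB\tau p}4\gtrsim\frac{kp}{b^2}\gtrsim\frac{k\,pa^2\nu^2}{\varepsilon^2}\gtrsim\frac{d\,\nu^2\ln(2/\nu)}{\varepsilon^2}. \qquad ∎
$$

Letting $\varepsilon$ tend to zero for a small fixed $\nu$ shows that no proper learner satisfies (1) on $\mathcal H_d$. The ratio between the proper and the improper label complexities is then of order $\ln(1/\nu)$, for constant $\delta$.

**Theorem 5 (Intermediate accuracy).** *If $\nu\le\nu_0$, $\nu^2<\varepsilon\le\nu^{3/2}$ and $\delta\le1/4$, then*

$$
\Lambda_{\mathcal H_d}(\nu,\varepsilon,\delta)\gtrsim\frac{d\,\ln(2/\nu)}{\varepsilon\ln(1+\varepsilon/\nu^2)}.
$$

*Proof.* Choose a prime $p\in[1/\nu,2/\nu]$. Set $T=\lceil\nu^{-1/4}\rceil$, $\eta_0=0$, and

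$$
Q=\frac{320\,\varepsilon}{\nu^2},\qquad M=\frac{512\ln p}{\ln Q},\qquad q_1=\frac MT,\qquad q_0=\frac{q_1}Q,\qquad b=\frac{5\varepsilon}{mq_1}.
$$

For small $\nu_0$, we have $320\le Q\le p$, so that $M\ge512$. We also have $q_1\le1/2$ and $b\le T\sqrt\nu\le1/2$. Finally, $pbq_0=p\nu\le2$. Hence (8) holds and $\tau\ge1$.

The sum $S(\ell^*)$ is binomial with mean $M$. By Chebyshev's inequality, it is at least $3M/4$ except with probability $16/M\le1/32$.

For any other line, the sum over its cells outside $\ell^*$ is binomial with mean at most $M/Q$. By Chernoff's bound, it reaches $M/4$ with probability at most

$$
(4e/Q)^{M/4}\le Q^{-M/8}=p^{-64}.
$$

By a union bound, with probability at least $15/16$, all other lines satisfy $S(\ell^*)-S(\ell)\ge M/2-1\ge M/4$. Condition (i) thus holds with $\Gamma=M/4$, for which $mb\Gamma/T=5\varepsilon/4$.

Next, $\sigma\le\ln(2Q)\le2\ln Q$, so $J\le1024(\ln p)/T\le5120(\ln T)/T$. Take $B=cT$, with a universal constant $c>0$ so small that $6BJ\le\frac1{32}\ln T$. Then (10) holds for small $\nu_0$. Lemmas 3 and 4 yield

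$$
\Lambda_{\mathcal H_d}\gtrsim\frac{kTp}b=\frac{kMpm}{5\varepsilon}\gtrsim\frac{d\ln p}{\varepsilon\ln Q}.
$$

It remains to note that $\ln p\gtrsim\ln(2/\nu)$, and that $\ln Q\le10\ln(1+\varepsilon/\nu^2)$ when $\varepsilon>\nu^2$. ∎

### D. The remaining terms

**Theorem 6 (Rare labels).** *If $\nu\le\nu_0$, $\varepsilon\le\nu/256$ and $\delta\le1/4$, then*

$$
\Lambda_{\mathcal H_d}(\nu,\varepsilon,\delta)\gtrsim\frac{d+\ln(1/\delta)}\varepsilon .
$$

*Proof.* Choose a prime $p\in[1/\nu,2/\nu]$. Set $T=1$, $\eta_0=q_0=0$, $q_1=1$ and $b=2\varepsilon/m\le1/2$, so that (8) holds. Each block now has $p$ cells, and only the planted cell can return the label $1$. Condition (i) holds with $\Gamma=1$.

Consider a deterministic procedure with at most $n$ queries in one block. When all answers are zero, it queries cell $i$ some $n_i$ times and outputs a cell $i_0$. If a cell $i\ne i_0$ is planted, this same transcript occurs with probability $(1-b)^{n_i}\ge e^{-2bn_i}$. By Jensen's inequality, the procedure errs with probability at least

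$$
\Big(1-\frac1p\Big)\exp\Big(-\frac{2bn}{p-1}\Big). \tag{13}
$$

By averaging, the same holds for randomized procedures. For $p\ge32$, condition (ii) follows with $n_0=(p-1)/(64b)\gtrsim1/\varepsilon$. Lemma 3 then gives the bound $d/\varepsilon$, up to a constant.

For the confidence term, use the same construction on the first block alone, giving mass $m$ to each of its cells and none to the other blocks. The best error is at most $m\le\nu$, and a wrong cell has excess error $2mb=4\varepsilon$. Hence (13) must be at most $\delta$, which requires $n\gtrsim\ln(1/\delta)/\varepsilon$. ∎

The last argument involves only the class of $p$ singletons, on a domain of $p+1$ points. For this class, the refinement of (1) given in [8] replaces the last term by $\tilde O(p)$, since the star number is at most $p$. At $\varepsilon=\nu^{3/2}$ and constant $\delta$, improper learners thus need only $\tilde O(\varepsilon^{-2/3})$ labels, while proper learners need $\Omega(1/\varepsilon)$. For individual classes, the cost of properness can therefore be polynomial.

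**Theorem 7 (Matching lower bound).** *Let $d\ge3$, $\nu\le1/4$, $0<\varepsilon\le\nu/256$ and $0<\delta\le1/24$. Then*

$$
\Lambda_{\mathcal H_d}(\nu,\varepsilon,\delta)\gtrsim\Psi(\nu,\varepsilon,\delta).
$$

*Consequently, the supremum of $\Lambda_{\mathcal H}(\nu,\varepsilon,\delta)$ over classes of VC dimension at most $d$ equals $\Psi(\nu,\varepsilon,\delta)$, up to universal constants.*

*Proof.* Since $k\ge d/3$, Lemma 2 and Fact 5 give

$$
\Lambda_{\mathcal H_d}\gtrsim\frac{\nu^2}{\varepsilon^2}\Big(d+\ln\frac1\delta\Big). \tag{14}
$$

If $\nu>\nu_0$, then $\ln(2/\nu)$ and $\varepsilon/\nu^2$ are bounded by universal constants, and (14) already has the order of $\Psi$.

Suppose that $\nu\le\nu_0$. The terms of $\Psi$ that involve $\delta$ are given by (14) and Theorem 6. For the term $d\,\Phi(\nu,\varepsilon)$, there are three cases.

- If $\varepsilon\le\nu^2$, we use Theorem 4 and the inequality $\ln(1+x)\ge x\ln2$ on $[0,1]$.
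- If $\nu^2<\varepsilon\le\nu^{3/2}$, we use Theorem 5.
- If $\varepsilon>\nu^{3/2}$, we use Theorem 6, since $\Phi(\nu,\varepsilon)\le3/\varepsilon$ by Lemma A.1.

The last claim follows from Theorem 3. ∎

## VI. Final remarks

We determined how many labels an agnostic active learner needs when it must return a member of the class. At high accuracy, active queries save a factor of $1/\nu$ for proper learners, as they do for improper ones [8]. Properness costs a factor $\ln(1/\nu)$, as it does in passive learning [9], even when the marginal distribution is known and the queries are adaptive. This logarithm fades gradually as $\varepsilon$ grows past $\nu^2$.

The lower bound concerns the worst class of a given VC dimension. This is unavoidable, since properness is no restriction for the class of all functions on $d$ points. The learner enumerates a cover of the class, and we make no claim about its running time. A class-by-class characterization and a computationally efficient version are not addressed here.

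## Appendix

This appendix states the classical results used above and proves the elementary properties of $\Phi$. In Facts 1–4, the classes have VC dimension at most $d$, the samples are independent and identically distributed, $\delta\le1/3$, and $C$ is a universal constant.

**Fact 1 (Uniform convergence [17]).** With $n\ge C(d+\ln(1/\delta))/\varepsilon^2$ samples, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy $|\widehat{\operatorname{er}}(h)-\operatorname{er}(h)|\le\varepsilon$.

**Fact 2 (Relative deviations [18]).** Let $\alpha\in(0,1)$. With $n\ge C(d\ln(2/\alpha)+\ln(1/\delta))/\alpha$ samples, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy $\operatorname{er}(h)\le2\widehat{\operatorname{er}}(h)+\alpha$ and $\widehat{\operatorname{er}}(h)\le2\operatorname{er}(h)+\alpha$.

**Fact 3 (Covering numbers [19]).** For every probability measure $P$ and every $\alpha\in(0,1]$, a family of sets contains an $\alpha$-cover for the distance $P(D\triangle D')$ with at most $e(d+1)(2e/\alpha)^d$ members.

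**Fact 4 (Uniform Bernstein inequality).** Let $0\le F\le G$, and let $f_D=F\mathbf 1_D$, where $D$ ranges over a finite family. Suppose that $\mathbb Ef_D^2\le v\le G^2$ for all $D$. Set $L'=d\ln(eG/\sqrt v)+\ln(1/\delta)$. With probability at least $1-\delta$, the empirical means $\mathbb E_N$ over $N$ samples satisfy

$$
\max_D|\mathbb E_Nf_D-\mathbb Ef_D|\le C\Big(\sqrt{\frac{vL'}N}+\frac{GL'}N\Big).
$$

Indeed, by Fact 3, these functions have $L_2$ covering numbers at most $(C/u)^{2d}$ at radius $uG$, for every probability measure. The expected maximum is then bounded by the moment inequality of Giné and Guillou [20], and the deviation from it by Bousquet's inequality [21].

**Fact 5 (Lower bound for all learners [4], building on [6], [7]).** Let a class have at least three members and VC dimension $d'$. For $\nu<1/2$, $\varepsilon<(1-2\nu)/24$ and $\delta\le1/24$, every agnostic active learner, proper or not, needs $\Omega\big((\nu^2/\varepsilon^2)(d'+\ln(1/\delta))\big)$ labels.

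**Lemma A.1.** *Let $\varepsilon\in(0,1/3]$.*

*(a) The function $\Phi(\cdot,\varepsilon)$ is nondecreasing on $[0,1]$. In particular, $\Phi(\nu,\varepsilon)\ge1/(2\varepsilon)$.*

*(b) For $\kappa\ge1$, we have $\Phi(\nu,\varepsilon/\kappa)\le\kappa^2\Phi(\nu,\varepsilon)$. If $\kappa\nu\le1$, we also have $\Phi(\kappa\nu,\varepsilon)\le\kappa^2\Phi(\nu,\varepsilon)$.*

*(c) $\Phi(\varepsilon^{2/3},\varepsilon)\le3/\varepsilon$.*

*Proof.* Let $y=\ln(2/\nu)\ge\ln2$ and $\psi(y)=\ln(1+\varepsilon e^{2y}/4)$, so that $\varepsilon\Phi=y/\psi(y)$. Since $\psi$ is convex, $y\psi'(y)-\psi(y)$ is nondecreasing. At $y=\ln2$, it equals $\frac{2\varepsilon\ln2}{1+\varepsilon}-\ln(1+\varepsilon)\ge0$. Hence $\psi(y)/y$ is nondecreasing, and its limit is $2$. This proves (a).

Part (b) follows from $\ln(1+x/\kappa)\ge\ln(1+x)/\kappa$. Part (c) follows from $\ln(1+\varepsilon^{-1/3})\ge\max\{\ln2,\frac13\ln(1/\varepsilon)\}$. ∎

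## References

[1] M.-F. Balcan, A. Beygelzimer, and J. Langford, "Agnostic active learning," *J. Comput. Syst. Sci.*, 2009.

[2] S. Dasgupta, D. Hsu, and C. Monteleoni, "A general agnostic active learning algorithm," *NeurIPS*, 2007.

[3] S. Hanneke, "Theory of disagreement-based active learning," *Found. Trends Mach. Learn.*, 2014.

[4] S. Hanneke and L. Yang, "Minimax analysis of active learning," *J. Mach. Learn. Res.*, 2015.

[5] C. Zhang and K. Chaudhuri, "Beyond disagreement-based agnostic active learning," *NeurIPS*, 2014.

[6] M. Kääriäinen, "Active learning in the non-realizable case," *ALT*, 2006.

[7] A. Beygelzimer, S. Dasgupta, and J. Langford, "Importance weighted active learning," *ICML*, 2009.

[8] S. Hanneke, "Agnostic active learning is always better than passive learning," *NeurIPS*, 2025.

[9] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy, "Revisiting agnostic PAC learning," *FOCS*, 2024.

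[10] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, 2006.

[11] N. Ailon, R. Begleiter, and E. Ezra, "Active learning using smooth relative regret approximations with applications," *J. Mach. Learn. Res.*, 2014.

[12] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, 1994.

[13] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "On the generalization ability of on-line learning algorithms," *IEEE Trans. Inf. Theory*, 2004.

[14] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, 1995.

[15] D. P. Helmbold, R. E. Schapire, Y. Singer, and M. K. Warmuth, "On-line portfolio selection using multiplicative updates," *Math. Finance*, 1998.

[16] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, and R. E. Schapire, "Efficient and parsimonious agnostic active learning," *NeurIPS*, 2015.

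[17] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[18] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, 2001.

[19] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, 1995.

[20] E. Giné and A. Guillou, "On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals," *Ann. Inst. H. Poincaré Probab. Statist.*, 2001.

[21] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math. Acad. Sci. Paris*, 2002.
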